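# Beyond Majority-Vote: Decoding at the Threshold and List Reconstruction under Fixed-Weight Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence of length $k$ is to be recovered from distinct copies, each containing exactly $t<k/2$ substitution errors. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh proved that the worst-case number of copies needed is $N_{\rm wc}=2\binom{k-2}{t-1}+1$, and asked whether an efficient decoder attains it. We strengthen their theorem: $N_{\rm wc}$ copies determine the sequence even among all points of the real cube $[0,1]^k$. Hence one pass over the copies and one linear program suffice for decoding. We also disprove the threshold conjectured for their weighted majority-vote decoder. We then extend the theorem to lists. For $t/k$ bounded away from $0$ and $1/2$, we determine the number of copies that guarantees a list of size at most $L$, up to a constant factor, for every $1\le L<\binom kt$. We determine it exactly when, in addition, $t/k$ tends to a rational number and both $L$ and $\binom kt/L$ are sufficiently large. A separate exact formula covers short lists at low error rates.

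*Index Terms:* Sequence reconstruction, list decoding, linear programming, constant-distance code pairs.

## I. Introduction

Levenshtein's reconstruction problem [1] asks how many distinct noisy copies of a sequence are needed to identify it. When each copy has at most $t$ substitutions, the answer is governed by the intersection of two Hamming balls, and majority-vote attains it for uncoded sequences. Allowing a list of candidates leads to intersections of several balls [2]–[4]. For radii linear in the length, the exponential growth rate for three balls was recently found in [5]. Conditions that use the distances between the copies are studied in [6].

The channel with *exactly* $t$ substitutions was introduced in [7]. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [8] found its unique-reconstruction threshold $N_{\rm wc}$ and showed that majority-vote needs more outputs when $t\geq2$. They proposed a weighted majority-vote decoder, conjectured a threshold for it, and left efficient decoding at $N_{\rm wc}$ open.

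For this channel, the candidates and the outputs form a *constant-distance code pair*, a notion due to Ahlswede, El Gamal and Pang [9]. Ahlswede [10] proved that the product of the two sizes is at most $\max_j4^j\binom{k-2j}{t-j}$, which equals $\binom kt$ when $(k-2t)^2\ge k$. In that range, the number $N_L$ of outputs that guarantees at most $L$ candidates is therefore at most $\binom kt/(L+1)+1$. This is the closest earlier result on lists that we know of.

In this paper we answer the decoding question of [8] for all $t<k/2$, and we study $N_L$ for all list sizes. For $t/k$ bounded away from $0$ and $1/2$, we prove that
$$N_L=\Theta\Bigg(\frac{\binom kt}{L\sqrt{\ln\big(2\min\{L,\binom kt/L\}\big)}}\Bigg),\qquad 1\le L<\binom kt .$$
Thus the product bound can be off by a factor of order $\sqrt k$. When $t/k$ tends to a rational number in $(0,1/2)$, and $L$ and $\binom kt/L$ exceed a constant, we find $N_L$ exactly and describe the worst output-sets.

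Our decoder uses the relaxation idea of linear-programming decoding [14]. Dimension counting for constant-distance pairs appears in [11]. Combining linear algebra with Sperner-type or Littlewood–Offord bounds is the method of [12], [13] for related problems. We add an entropy argument that splits the positions into two parts and gains a Littlewood–Offord factor on each.

Section II fixes the model and quotes the results we use. Section III treats unique decoding, and Section IV treats lists.

## II. Preliminaries & System Setup

### A. Notation

We write $[k]=\{1,\dots,k\}$, $\mathbf a[j]$ for an entry of $\mathbf a$, and $\mathbf a_D$ for its restriction to $D\subseteq[k]$. The Hamming sphere of radius $t$ around $\mathbf u$ is $S_t(\mathbf u)$. Binary words are also viewed as real vectors, with sign vector $\tilde{\mathbf a}=\mathbf 1-2\mathbf a$. Thus $\langle\tilde{\mathbf a},\tilde{\mathbf b}\rangle=k-2d_{\rm H}(\mathbf a,\mathbf b)$.

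Entropy $H$, binary entropy $h$ and binary relative entropy $\mathrm{KL}$ are in nats. We set $\binom ns=0$ unless $0\le s\le n$. Throughout, $1\le t<k/2$ and
$$K\triangleq\binom kt,\qquad p\triangleq\frac tk,\qquad q\triangleq1-p .$$

### B. Channel Model and List Thresholds

On input $\mathbf u\in\mathbb F_2^k$, the channel returns a set $Y\subseteq S_t(\mathbf u)$ of $N$ distinct outputs. The *candidates* are the words at distance $t$ from every output.

**Definition 1.** For $1\le L<K$, let $N_L$ be the least $N$ for which every output-set of size $N$ has at most $L$ candidates.

**Definition 2.** Nonempty sets $A,B\subseteq\mathbb F_2^k$ form a *$t$-pair* if every word of $A$ is at distance $t$ from every word of $B$. For $1\le m\le K$, let $M(m)$ be the largest $|B|$ in a $t$-pair with $|A|=m$.

By these definitions, $N_L=M(L+1)+1$.

### C. Known Results

**Theorem 1** ([8, Th. 2]). $N_1=N_{\rm wc}\triangleq2\binom{k-2}{t-1}+1$.

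Two spheres meet only if their centres are at even distance. At distance $2d$ they share $f(d)\triangleq\binom{2d}d\binom{k-2d}{t-d}$ words, so Theorem 1 gives $f(d)\le N_{\rm wc}-1$ for all $d\ge1$.

**Lemma 1** (Bollobás [15]). Let $\mathcal G$ be an antichain of nonempty, pairwise intersecting subsets of an $n$-set, each of size at most $n/2$. Then $\sum_{E\in\mathcal G}\binom{n-1}{|E|-1}^{-1}\le1$.

The next lemma is a standard form of the Littlewood–Offord inequality.

**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables and let $v_1,\dots,v_n$ be nonzero reals. Then $\sum_jv_j\xi_j$ takes any given value with probability at most $(2pn)^{-1/2}$.

*Proof:* Write each $\xi_j$ as the product of a Bernoulli$(2p)$ variable and an independent fair bit. Condition on the former, and suppose $z$ of them equal $1$. Erdős's bound [16] gives probability at most $\binom z{\lfloor z/2\rfloor}2^{-z}\le(z+1)^{-1/2}$. Now apply Jensen's inequality and $\mathbb E(z+1)^{-1}\le(2pn)^{-1}$. ∎

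**Table I. Summary of thresholds**

| Task | Number of outputs | Range | Source |
|---|---|---|---|
| Unique, any decoder | $N_{\rm wc}$ | $t<k/2$ | [8] |
| Unique, one-pass decoder | $N_{\rm wc}$ | $t<k/2$ | Cor. 3 |
| Short list | exact | $t\ge2$, $k\ge4t$, condition (3) | Th. 5 |
| Any list | up to a constant factor | $p$ bounded away from $0$ and $\frac12$ | Th. 6(1) |
| Long list | exact | as above, with $p$ near a non-exceptional rate and $L$, $K/L$ large | Th. 6(2) |

## III. Unique Decoding: Guarantees and Limitations

### A. A fractional reconstruction threshold

We relax the candidate set to
$$P(Y)\triangleq\{\mathbf x\in[0,1]^k:\ \|\mathbf x-\mathbf y\|_1=t\ \text{ for all }\mathbf y\in Y\}.$$
This is a polytope, and its binary points are exactly the candidates. The relaxation turns out to cost no additional outputs.

**Theorem 2.** Let $1\le t<k/2$ and $Y\subseteq S_t(\mathbf u)$. If $|Y|\ge N_{\rm wc}$, then $P(Y)=\{\mathbf u\}$.

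*Proof:* By symmetry, take $\mathbf u=\mathbf 0$. For $\mathbf y\in Y$ and $\mathbf x\in[0,1]^k$,
$$\|\mathbf x-\mathbf y\|_1-t=\|\mathbf x\|_1-2\langle\mathbf x,\mathbf y\rangle.\tag{1}$$
Suppose that $\mathbf 0\ne\mathbf x\in P(Y)$. Let $D$ be its support and $n=|D|$. Call $E\subseteq D$ a *half* if $\sum_{j\in E}\mathbf x[j]=\|\mathbf x\|_1/2$. By (1), the support of every output meets $D$ in a half.

The halves are nonempty, form an antichain, and are closed under complementation in $D$. Two disjoint halves must be complementary. From each complementary pair choose one member of size at most $n/2$. The chosen family $\mathcal G$ satisfies the hypotheses of Lemma 1, so
$$|Y|\le\sum_{E\in\mathcal G}\left[\binom{k-n}{t-|E|}+\binom{k-n}{t-n+|E|}\right]\le\max_{1\le s\le n/2}\binom{n-1}{s-1}\left[\binom{k-n}{t-s}+\binom{k-n}{t-n+s}\right].$$

If $n=2s$, the expression being maximised equals $f(s)\le N_{\rm wc}-1$. If $n>2s$, then $\binom{n-1}{s-1}\le\binom{n-1}{n-s-1}$, so the expression is at most
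$$\binom{n-1}{s-1}\binom{k-n}{t-s}+\binom{n-1}{n-s-1}\binom{k-n}{t-n+s}.$$
These are two different terms in the Vandermonde expansion of
$$\binom{k-1}{t-1}=\frac{k-1}{k-t}\binom{k-2}{t-1}\le N_{\rm wc}-1.$$
In both cases $|Y|<N_{\rm wc}$, a contradiction. ∎

### B. A one-pass decoder

**Algorithm 1** (input $Y$ and $t$).

1. Accumulate $G=\sum_{\mathbf y\in Y}\tilde{\mathbf y}\tilde{\mathbf y}^{\mathsf T}$ and $\mathbf g=\sum_{\mathbf y\in Y}\tilde{\mathbf y}$.
2. Find any $\mathbf z\in[-1,1]^k$ with $G\mathbf z=(k-2t)\mathbf g$.
3. Return $(\mathbf 1-\mathbf z)/2$.

**Corollary 3.** Algorithm 1 returns $\mathbf u$ whenever $N\ge N_{\rm wc}$. It also does so, for any $N$, whenever each position is correct in a strict majority of the outputs. It makes $O(Nk^2)$ updates to $O(k^2)$ counters, followed by a computation of time polynomial in $k$.

*Proof:* Since $G\tilde{\mathbf u}=(k-2t)\mathbf g$, Step 2 is feasible, and any solution satisfies
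$$0=(\mathbf z-\tilde{\mathbf u})^{\mathsf T}G(\mathbf z-\tilde{\mathbf u})=\sum_{\mathbf y\in Y}\big(\langle\tilde{\mathbf y},\mathbf z\rangle-(k-2t)\big)^2 .$$
The returned point $\mathbf x$ has $\langle\tilde{\mathbf y},\mathbf z\rangle=k-2\|\mathbf x-\mathbf y\|_1$, so it lies in $P(Y)$. Theorem 2 gives the first claim.

For the second, take $\mathbf u=\mathbf 0$ and let $c_j<N/2$ count the errors at position $j$. Summing (1) over $Y$ gives $\sum_j(N-2c_j)\mathbf x[j]=0$, so $\mathbf x=\mathbf 0$.

Finally, $N\le2^k$, so the linear program has $k$ variables, $O(k)$ constraints and $O(k)$-bit coefficients. It is solvable in time polynomial in $k$ [17]. ∎

**Remark 1.** Testing every word in the sphere around one output against all outputs takes $O(N^2k^2)$ operations at the threshold. Algorithm 1 is linear in $N$ and does not store the outputs. This matters because $N_{\rm wc}$ can be exponential in $k$.

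### C. Weighted majority-vote can fail above its conjectured threshold

The decoder of [8, Alg. 1] decides one position at a time. Suppose that $\mathbf u=\mathbf 0$, that all decisions so far are correct, and that $R$ is the set of undecided positions. The vote of $j\in R$ is then
$$v_j=\sum_{\mathbf y\in Y}\tilde{\mathbf y}[j]\sum_{l\in R}\tilde{\mathbf y}[l].$$
The decoder selects a position with the largest $|v_j|$, and decides $0$ if $v_j>0$ and $1$ if $v_j<0$. Backtracking only revisits the choice among tied positions.

The first part of [8, Conj. 1] asserts success whenever $N\ge\max\{N_{\rm wc},N_{\rm wmaj}\}$, where $N_{\rm wmaj}=\lfloor\binom{k-1}{t-1}/q\rfloor+1$.

**Theorem 4.** For $(k,t)=(7\ell,2\ell)$ with $\ell$ sufficiently large, this decoder fails on an output-set of odd size $N>\max\{N_{\rm wc},N_{\rm wmaj}\}$.

*Proof:* Let $Y$ consist of all words of weight $t$ whose first eight entries form a pattern from Table II. In the fourth row, take any three of the five orbits of triples under the cyclic shift of positions $2,\dots,8$. In every other row, take all patterns of the stated kind. A pattern with $e$ ones has *mass* $2^e5^{8-e}$, and its share of $S_t(\mathbf 0)$ tends to its mass divided by $7^8$.

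**Table II. Patterns on the first eight positions**

| Ones $e$ | First entry | Patterns | Total mass |
|---|---|---|---|
| 1 | 1 | 1 | 156,250 |
| 2 | 1 | 7 | 437,500 |
| 3 | 1 | 21 | 525,000 |
| 3 | 0 | 21 | 525,000 |
| 4 | either | 70 | 700,000 |
| 5 | 0 | 21 | 84,000 |
| 6 | 0 | 7 | 11,200 |
| 7 | 0 | 1 | 640 |

The total mass is $\mu=2{,}439{,}590$, so $N/K\to\mu/7^8>0.42$. In comparison, $N_{\rm wc}/K\to20/49<0.41$ and $N_{\rm wmaj}/K\to0.4$.

Let $\mathbf y$ be uniform on $Y$, and put $z_j=\tilde{\mathbf y}[j]$ and $w=z_1+\dots+z_8$. The table and the cyclic symmetry give the following limits, where $2\le i\le8$:
$$\mu\,\mathbb Ew\to4{,}570{,}860,\qquad\mu\,\mathbb Ez_1\to-497{,}910,\qquad\mu\,\mathbb Ez_i\to724{,}110,$$
$$\mu\,\mathbb Ez_1w\to-2{,}904{,}140,\qquad\mu\,\mathbb Ez_iw\to2{,}895{,}340.\tag{2}$$
The variables $z_j$ with $j>8$ are exchangeable. In the limit, any two of them have mean $3/7$ and are independent of each other and of the pattern.

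Suppose that the first eight positions and $n\ge1$ others are undecided. For large $\ell$, uniformly in $n$,
$$v_j/N=1+\mathbb Ez_9w+(n-1)\mathbb Ez_9z_{10}\ge1.8+0.18(n-1)\qquad(j>8),$$
$$|v_j|/N=|\mathbb Ez_jw+n\,\mathbb Ez_jz_9|\le1.2+0.13n\qquad(j\le8).$$
So, however ties are broken, all positions beyond the eighth are decided first, and correctly. By (2), position $1$ then has strictly the largest $|v_j|$, and its vote is negative. Every branch therefore makes an error.

If $N$ is even, delete one output. This changes each vote by at most $k=o(N)$ and preserves all the strict comparisons. ∎

## IV. List Reconstruction

### A. Split pairs and short lists

For $1\le n\le k$ and $0\le s\le n$, let $A_{n,s}$ be the set of words of weight $s$ supported in $[n]$. Let $B_{n,s}$ consist of two kinds of words:

- those that are all-zero on $[n]$ and have $t-s$ ones elsewhere;
- those that are all-one on $[n]$ and have $t-n+s$ ones elsewhere.

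All distances between the two sets equal $t$, and their sizes are
$$\alpha_{n,s}=\binom ns,\qquad\beta_{n,s}=\binom{k-n}{t-s}+\binom{k-n}{t-n+s}.$$

**Definition 3.** A $t$-pair $(A,B)$ is *split* if $A\subseteq A_{n,s}$ and $B\subseteq B_{n,s}$ for some $n,s$, after a common translation, a common permutation of positions, and possibly an exchange of $A$ and $B$.

The largest $|B|$ in a split pair with $|A|=m$ is
$$M^*(m)\triangleq\max\big(\{\beta_{n,s}:\alpha_{n,s}\ge m\}\cup\{\alpha_{n,s}:\beta_{n,s}\ge m\}\big).$$
This is a maximum of $O(k^2)$ explicit numbers, and $M(m)\ge M^*(m)$.

**Theorem 5.** Let $t\ge2$, $k\ge4t$ and $1\le L<k$, and suppose that
$$\binom{k-L-1}{t-1}\ge6\binom{k-4}{t-2}.\tag{3}$$
Then
$$N_L=\binom{k-L-1}{t-1}+\binom{k-L-1}{t-L}+1 .$$

*Proof:* The claimed value is $\beta_{L+1,1}+1$. It therefore suffices to show that $|B|\le\beta_{L+1,1}$ for every $t$-pair with $|A|=L+1$. For $1\le d<t$,
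$$\frac{f(d+1)}{f(d)}=\frac{2(2d+1)}{d+1}\cdot\frac{t-d}{k-2d}\cdot\frac{k-t-d}{k-2d-1}\le\frac{4t}k\le1 .$$
If two words of $A$ are at distance at least $4$, then $|B|\le f(2)\le\beta_{L+1,1}$ by (3).

Otherwise all distances within $A$ equal $2$. Translate so that $\mathbf 0\in A$. The supports of the other $L$ words are pairwise intersecting edges on $[k]$. Each word of $B$ has exactly one $1$ on each edge, so there is no triangle, and the edges form a star. Translating by the unit vector at its centre and permuting positions gives $A=A_{L+1,1}$. A word equidistant from this set is constant on $[L+1]$, so $B\subseteq B_{L+1,1}$. ∎

**Remark 2.** For fixed $t$ and $L$, condition (3) holds for all large $k$. For fixed $p$ and $L$, it holds for large $k$ if $q^{L-2}>6p$. At $p=0.01$ this covers $L\le281$.

Some condition is necessary. The four words of $\{01,10\}^2\times\{\mathbf 0\}$ share $4\binom{k-4}{t-2}$ outputs, which exceeds $\beta_{4,1}$ for fixed $p$ with $pq>1/6$ and large $k$.

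### B. An entropy bound for $t$-pairs

From now on, fix $0<\varepsilon<1/4$ and assume $\varepsilon\le p\le\frac12-\varepsilon$. Implied constants depend only on $\varepsilon$ unless stated otherwise.

Let $(A,B)$ be a $t$-pair, and let $\mathbf a,\mathbf b$ be independent and uniform on $A$ and $B$. Put
$$p_j=\Pr(\mathbf a[j]\ne\mathbf b[j]),\qquad\lambda_j=-p_j\ln p-(1-p_j)\ln q=h(p_j)+\mathrm{KL}(p_j\|p).$$
For two words of length $n$ at distance $d$, let $\rho$ take the value $p^dq^{n-d}$. Then
$$\lambda(D)\triangleq\sum_{j\in D}\lambda_j=-\mathbb E\ln\rho(\mathbf a_D,\mathbf b_D),\qquad\lambda([k])=kh(p).$$

**Lemma 3.** Both $H(\mathbf a[j])$ and $H(\mathbf b[j])$ are at most $h(p_j)$. There is $\eta=\eta(\varepsilon)>0$ such that the smaller of them is at most $\lambda_j-\eta$.

*Proof:* Let $x=|\mathbb E\tilde{\mathbf a}[j]|$ and $y=|\mathbb E\tilde{\mathbf b}[j]|$. By independence, $|1-2p_j|=xy\le\min\{x,y\}$. The entropy of a sign strictly decreases with the absolute value of its mean, which gives the first claim.

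If the smaller entropy equalled $\lambda_j$, we would have $p_j=p$ and $x=y=xy=1-2p$. This is impossible, since $0<1-2p<1$. The gap is thus a positive continuous function of $(\mathbb E\tilde{\mathbf a}[j],\mathbb E\tilde{\mathbf b}[j],p)$ on a compact set. ∎

We divide the positions according to which word is less random there:
$$I\triangleq\{j:H(\mathbf a[j])\le H(\mathbf b[j])\},\qquad J\triangleq[k]\setminus I .$$
Let $r_I$ be the real rank of $\{\tilde{\mathbf u}_I:\mathbf u\in A\}$, and let $r_J$ be that of $\{\tilde{\mathbf y}_J:\mathbf y\in B\}$. Define
$$\phi_I=H(\mathbf a_I)+H(\mathbf b_I\mid\mathbf b_J)-\lambda(I),\qquad\phi_J=H(\mathbf b_J)+H(\mathbf a_J\mid\mathbf a_I)-\lambda(J).$$
By the chain rule,
$$|A||B|\,e^{-kh(p)}=e^{\phi_I}e^{\phi_J}.\tag{4}$$

**Lemma 4.** The following hold, and likewise with $J$ in place of $I$.

1. $e^{\phi_I}\sqrt{|I|+1}=O(e^{-\eta r_I/2})$.
2. $\phi_I\le-\sum_{j\in I}\mathrm{KL}(p_j\|p)$.
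3. As $|I|\to\infty$, the quantity $e^{\phi_I}\sqrt{2\pi pq|I|}$ is at most $1+o(1)$. If $r_I\ge2$, it is at most $e^{-\eta}+o(1)$.

*Proof:* If $I=\emptyset$, then $\phi_I=r_I=0$ and there is nothing to prove. Otherwise put $r=r_I$, and consider the matrix with rows $\tilde{\mathbf u}_I$, $\mathbf u\in A$.

A column is determined by its entries in $r$ spanning rows, so there are at most $2^r$ different columns. Let $j_1$ index a most frequent column, and extend it to a column basis $j_1,\dots,j_r$. There are $\mathbf v_1,\dots,\mathbf v_r\in\mathbb R^I$ with
$$\tilde{\mathbf u}_I=\sum_{l=1}^r\tilde{\mathbf u}[j_l]\,\mathbf v_l\qquad\text{for all }\mathbf u\in A.\tag{5}$$
Comparing dimensions shows that they form a basis of the row space.

Let $D_l$ be the set of $j\in I$ for which $l$ is the largest index with $\mathbf v_l[j]\ne0$. No column is zero, so these blocks partition $I$. Also $j_l\in D_l$ and $|D_1|\ge2^{-r}|I|$.

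Expand $H(\mathbf a_I)$ in increasing order of blocks, and $H(\mathbf b_I\mid\mathbf b_J)$ in decreasing order. This gives $\phi_I=\sum_l\psi_l$, where
$$\psi_l=H(\mathbf a_{D_l}\mid\mathbf a_{D_1\cup\dots\cup D_{l-1}})+H(\mathbf b_{D_l}\mid\mathbf b_{J\cup D_{l+1}\cup\dots\cup D_r})-\lambda(D_l).$$

We record two facts about these conditional distributions.

- By (5), given the earlier blocks, $\mathbf a_{D_l}$ is determined by $\mathbf a[j_l]$.
- Under its conditioning, $\tilde{\mathbf b}_{D_l}$ lies in a hyperplane whose normal $(\mathbf v_l)_{D_l}$ has no zero entry.

To see the second fact, note that for each $\mathbf u\in A$, the number $\langle\tilde{\mathbf u}_I,\tilde{\mathbf b}_I\rangle=k-2t-\langle\tilde{\mathbf u}_J,\tilde{\mathbf b}_J\rangle$ is a function of $\mathbf b_J$. Hence so is $\langle\mathbf v_l,\tilde{\mathbf b}_I\rangle$, and $\mathbf v_l$ vanishes on the earlier blocks.

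We now bound $\psi_l$ in three ways. First, the hyperplane determines $\mathbf b[j_l]$ from the other entries of the block, so
$$\psi_l\le\big(H(\mathbf a[j_l])-\lambda_{j_l}\big)+\sum_{j\in D_l\setminus\{j_l\}}\big(H(\mathbf b[j])-\lambda_j\big).$$
Lemma 3 now gives claim 2. Since $j_l\in I$, it also gives
$$\psi_l\le-\eta.\tag{6}$$

Second, Jensen's inequality gives
$$H(X)+\mathbb E\ln\omega(X)\le\ln\sum_{x\in\Omega}\omega(x)\tag{7}$$
for any $X$ with values in a finite set $\Omega$ and any positive function $\omega$. Fix the value of $\mathbf a$ and the conditioning on $\mathbf b$. Apply (7) to $\mathbf b_{D_l}$ with $\omega=\rho(\mathbf a_{D_l},\cdot)$. The sum on the right is at most the probability that $\tilde{\mathbf a}_{D_l}$ lands in the hyperplane after independent sign flips of probability $p$. We bound this by Lemma 2, and the first entropy in $\psi_l$ by $\ln2$. Averaging, and using the independence of $\mathbf a$ and $\mathbf b$, yields
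$$e^{\psi_l}\le2(2p|D_l|)^{-1/2}.\tag{8}$$

Third, let $n=|D_1|$. By (5), $\tilde{\mathbf a}_{D_1}=\pm(\mathbf v_1)_{D_1}$. The hyperplane fixes the Hamming distance $s$ between $\tilde{\mathbf b}_{D_1}$ and the sign vector $(\mathbf v_1)_{D_1}$. Applying (7) conditionally to the pair $(\mathbf a_{D_1},\mathbf b_{D_1})$ gives
$$e^{\psi_1}\le\max_s\binom ns\big(p^sq^{n-s}+p^{n-s}q^s\big)=\frac{1+o(1)}{\sqrt{2\pi pqn}}\qquad(n\to\infty).\tag{9}$$
The equality follows from Stirling's formula. One of the two terms is exponentially small, because $\max\{s,n-s\}\ge n/2$ and $p\le\frac12-\varepsilon$.

Use (8) for a largest block and (6) for the others. Then $e^{\phi_I}=O\big(\sqrt{r/|I|}\,e^{-\eta r}\big)$, which proves claim 1.

Claim 1 implies claim 3 when $r$ exceeds a suitable constant, so assume $r=O(1)$. Then $|D_1|=\Omega(|I|)$. If $|I\setminus D_1|\le\sqrt{|I|}$, claim 3 follows from (9) and (6). Otherwise a second block has size $\Omega(\sqrt{|I|})$. Using (8) for these two blocks and (6) for the rest gives $e^{\phi_I}=O(|I|^{-3/4})$, which again proves claim 3. ∎

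To combine the two parts, define
$$Q(x,y)\triangleq\frac{2\pi pq}{h(p)}\,e^{-kh(p)}\,xy\sqrt{\ln(2x)\ln(2y)} .$$
This function is increasing in each of $x,y\ge1$.

**Lemma 5.** Every $t$-pair satisfies $Q(|A|,|B|)=O(1)$. Along any sequence of $t$-pairs with $|A|,|B|\to\infty$, we have $\limsup Q(|A|,|B|)\le1$. If none of these pairs is split, then $\limsup Q(|A|,|B|)\le e^{-\eta}$.

*Proof:* By (5) and Lemma 3,
$$\ln|A|\le r_I\ln2+\sum_{j\in J}h(p_j).\tag{10}$$
Hence $\ln(2|A|)\le(r_I+1)(|J|+1)$, and symmetrically $\ln(2|B|)\le(r_J+1)(|I|+1)$. Put $\theta_I=e^{\phi_I}\sqrt{(r_I+1)(|I|+1)}$, and define $\theta_J$ likewise. By (4), $Q=O(\theta_I\theta_J)$. By Lemma 4(1), $\theta_I=O(\sqrt{r_I+1}\,e^{-\eta r_I/2})$, and similarly for $\theta_J$. This proves the first claim.

For the other claims, we may pass to a subsequence on which $Q$ is bounded away from zero. Constants may now depend on this subsequence. Both $\theta_I$ and $\theta_J$ are then bounded away from zero, so $r_I$ and $r_J$ are bounded. By (10) and its counterpart, $|I|,|J|\to\infty$.

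Moreover $\phi_J\ge-\frac12\ln|J|-O(1)$, so Lemma 4(2) gives $\sum_{j\in J}\mathrm{KL}(p_j\|p)=o(|J|)$. By convexity, the average of $p_j$ over $J$ is $p+o(1)$. Concavity of $h$ and (10) then give
$$\ln(2|A|)\le(1+o(1))|J|h(p).$$
Symmetrically, $\ln(2|B|)\le(1+o(1))|I|h(p)$. Therefore
$$Q\le(1+o(1))\Big(e^{\phi_I}\sqrt{2\pi pq|I|}\Big)\Big(e^{\phi_J}\sqrt{2\pi pq|J|}\Big).$$
By Lemma 4(3), this is at most $1+o(1)$. It is at most $e^{-\eta}+o(1)$ unless $r_I=r_J=1$.

It remains to show that $r_I=r_J=1$ forces a split pair. In that case the sign vectors of $A$ agree on $I$ up to an overall sign, and those of $B$ agree on $J$ up to an overall sign.

Suppose that $\mathbf u,\mathbf u'\in A$ have opposite signs on $I$, and that $\mathbf y,\mathbf y'\in B$ have opposite signs on $J$. Then $\tilde{\mathbf u}+\tilde{\mathbf u}'$ and $\tilde{\mathbf y}+\tilde{\mathbf y}'$ have disjoint supports. But their inner product is $4(k-2t)>0$, a contradiction.

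So, after a possible exchange of roles, all words of $A$ coincide on $I$. Translate so that they vanish on $I$ and some word of $B$ vanishes on $J$, and permute so that $J=[n]$. All words of $A$ now have the same weight $s$, and every word of $B$ is constant on $[n]$. Thus $A\subseteq A_{n,s}$ and $B\subseteq B_{n,s}$. ∎

### C. The list threshold at linear error rates

We next show that split pairs come close to the bound of Lemma 5.

**Lemma 6.** For $2\le m\le K$, we have $Q(m,M(m))=\Omega(1)$. Suppose further that $p\to p_0$, $m\to\infty$ and $K/m\to\infty$. Let $i,j$ be fixed integers with $\gamma\triangleq-i\ln p_0-j\ln(1-p_0)>0$. Then $M(m)\to\infty$ and $\liminf Q(m,M(m))\ge e^{-\gamma}$.

*Proof:* Put
$$F(n,s)=\binom nsp^sq^{n-s}\sqrt{\frac{2\pi pq}{h(p)}\ln\Big(2\binom ns\Big)} .$$
If $0\le s\le n$ and $|s-pn|$ is bounded, Stirling's formula shows that $F(n,s)$ is bounded away from zero and tends to $1$ as $n\to\infty$. Since $e^{-kh(p)}=p^tq^{k-t}$,
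$$Q\Big(\binom ns,\binom{k-n}{t-s}\Big)=F(n,s)\,F(k-n,t-s).\tag{11}$$
Also, $M(m)\ge\binom{k-n}{t-s}$ whenever $\binom ns\ge m$.

As $n$ runs from $0$ to $k$, the numbers $\binom n{\lfloor pn\rfloor}$ run from $1$ to $K$, with consecutive ratios in $[1,1+1/\varepsilon]$. Take the first $n$ at which they reach $m$, and let $s=\lfloor pn\rfloor$. Then $m\le\binom ns\le(1+1/\varepsilon)m$ and $t-s=\lceil p(k-n)\rceil$. The first claim follows from (11).

Under the further assumptions, the bounded ratios force both $n$ and $k-n$ to tend to infinity. Replacing $(n,s)$ by $(n-i-j,s-i)$ multiplies $\binom ns$ by $e^{-\gamma}+o(1)$. Repeat this step as long as the result is at least $m$. The number of steps is bounded in terms of $\gamma$ and $\varepsilon$, so $|s-pn|$ stays bounded. At the end,
$$m\le\binom ns\le(e^\gamma+o(1))m.$$
The right side of (11) tends to $1$ and $\binom{k-n}{t-s}\to\infty$, which proves the remaining claims. ∎

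**Theorem 6.** Fix $0<\varepsilon<1/4$, and let $\varepsilon\le p=t/k\le\frac12-\varepsilon$.

1. For all $1\le L<K$, with constants depending only on $\varepsilon$,
$$N_L=\Theta\bigg(\frac K{L\sqrt{\ln(2\min\{L,K/L\})}}\bigg).$$

2. There is a finite set $E_\varepsilon$ of irrational numbers with the following property. For each $p_0\in[\varepsilon,\frac12-\varepsilon]\setminus E_\varepsilon$ there is $L_0$ such that, whenever $|p-p_0|\le1/L_0$ and $L_0\le L\le K/L_0$,
$$N_L=M^*(L+1)+1.$$
In this range, every $t$-pair with $|A|=L+1$ and $|B|=N_L-1$ is split.

3. Suppose that $p\to p_0$, $L\to\infty$ and $K/L\to\infty$. If $\ln p_0/\ln(1-p_0)$ is irrational, as it is for every rational $p_0$, then
$$N_L\sim\frac KL\sqrt{\frac{h(p)}{2\pi pq}\Big(\frac1{\ln L}+\frac1{\ln(K/L)}\Big)} .$$

*Proof:* Put $m=L+1$ and $M=M(m)=N_L-1$. Lemmas 5 and 6 give $Q(m,M)=\Theta(1)$. In particular, $\ln(2m)+\ln(2M)=kh(p)+O(\ln k)$. Since $e^{kh(p)}\sim K\sqrt{2\pi pqk}$, we obtain, uniformly as $k\to\infty$,
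$$\frac{mM}K=(1+o(1))\,Q(m,M)\sqrt{\frac{h(p)}{2\pi pq}\Big(\frac1{\ln(2m)}+\frac1{\ln(2M)}\Big)} .\tag{12}$$
The right side is $O(1)$ and $\Omega(1/\sqrt{\ln(2M)})$, so
$$\ln(2K/m)=\ln(2M)+O(\ln\ln(3M)).$$
Both $\ln(2K/m)$ and $\ln(2M)$ are at least $\ln2$. They are therefore within a constant factor of each other, and asymptotically equal if $M\to\infty$. Substituting into (12) proves part 1, since bounded $k$ gives only finitely many cases.

For the other parts, consider the additive group
$$\Gamma=\mathbb Z\ln p_0+\mathbb Z\ln(1-p_0).$$
It is dense in $\mathbb R$ if $\ln p_0/\ln(1-p_0)$ is irrational. Otherwise $\Gamma=\gamma\mathbb Z$ for some $\gamma>0$. In that case $-\ln p_0=i\gamma$ and $-\ln(1-p_0)=j\gamma$ with integers $i>j\ge1$, so
$$p_0^{\,j}=(1-p_0)^i.\tag{13}$$
No rational $p_0\in(0,1)$ satisfies (13), because the two sides have different reduced denominators.

Let $E_\varepsilon$ consist of those $p_0\in[\varepsilon,\frac12-\varepsilon]$ for which $\Gamma$ has no element in $(0,\eta)$. Each of them satisfies (13) with $i\le\eta^{-1}\ln(1/\varepsilon)$. Thus $E_\varepsilon$ is finite and contains no rational number.

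Suppose that part 2 fails for some $p_0\notin E_\varepsilon$ and every $L_0$. Then there is a sequence of non-split $t$-pairs of sizes $(m,M(m))$ with $p\to p_0$ and $m,K/m\to\infty$. Choose $\gamma\in\Gamma\cap(0,\eta)$. Lemmas 6 and 5 give
$$e^{-\gamma}\le\liminf Q(m,M)\le\limsup Q(m,M)\le e^{-\eta},$$
a contradiction.

In part 3, $\Gamma$ has arbitrarily small positive elements. Lemmas 5 and 6 then give $M\to\infty$ and $Q(m,M)\to1$, and the claim follows from (12). ∎

## V. Conclusion

The unique-reconstruction threshold of the exact-$t$ channel is unchanged when the candidates range over the real cube. This gives a one-pass decoder that attains the threshold for all $t<k/2$, whereas weighted majority-vote can fail even above its conjectured threshold. For error rates bounded away from $0$ and $1/2$, we found the list threshold up to a constant factor for every list size. We found it exactly for long lists near non-exceptional rates, and for short lists under condition (3).

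Our proof does not give an explicit value of $L_0$, and we do not determine $N_L$ exactly for list sizes between the ranges of Theorems 5 and 6(2). Exact values at the exceptional rates also remain open, as do long lists when $t/k$ tends to $0$ or $1/2$.
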